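\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\CP}{\mathrm{CP}}

\title{Coverage error of effective-sample-size stopping rules for Markov chain Monte Carlo with batch means}
\author{Claude}
\date{Autonomous unpublished manuscript}

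\begin{document}
\maketitle

\begin{abstract}
A Markov chain Monte Carlo run is often stopped when the effective sample size, estimated by batch means, passes a threshold. The resulting confidence region is asymptotically valid, but it has been observed to undercover even after the usual correction for the number of batches. We determine the error. Consider a geometrically ergodic chain with a one-step minorization, $p$ monitored functions with moments of all orders, batch size $\lfloor n^t\rfloor$ with $1/2\le t<1$, and checks at fixed intervals. The coverage is then $1-\alpha-w\{2\log a/(3pa)\}^{1/2}+o(a^{-1/2})$, where $a$ is the number of batches at the ideal run length and $w$ is an explicit function of $p$ and $\alpha$. The deficit is of larger order than the $1/a$ of classical sequential analysis, and no Student or Hotelling quantile changes its leading term. It is caused by rebatching: small changes in the batch size redraw one third of the variance of the covariance estimator, and the rule stops at an extreme of these draws. We also obtain the limit law of the stopping time and two calibrations. One cancels the leading term. The other holds the batch size fixed and, for large enough batches, has coverage error $o(1/a)$.
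\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) simulation has to be stopped at some point, and a principled choice is the first time that a confidence region for the quantities of interest is small enough. This idea goes back to \citet{CR65} for independent data and to \citet{GW92} for simulation output. It was brought to MCMC by \citet{JHCN06} and \citet{FG15}, and \citet{VFJ19} expressed its multivariate version as a threshold for the effective sample size. Recent extensions include \citet{PYZ24}, on high-dimensional chains, and \citet{BGY26}, on subsampling. Justifying such rules is one of the main reasons for proving that a sampler is geometrically ergodic. The justification, however, is that the coverage tends to its nominal level as the tolerance tends to zero. It does not give the size or the sign of the error.

More is known in two neighbouring settings. At a fixed run length, estimating the variance from $a$ batches costs coverage of order $1/a$, which a Student or Hotelling quantile restores; see \citet{SPJ08} and \citet{HL24} for higher-order results. For sequential sampling of independent normal observations, optional stopping has an effect of the order of the reciprocal sample size \citep{W77,W86}. Since batch means are nearly independent and normal, both theories suggest an error of order $1/a$.

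The closest work is that of \citet{CH26a}, who prove geometric ergodicity of a block Gibbs sampler for linear mixed models with heavy-tailed random effects; see also \citet{CH26b,CH26c}. They apply the rule of \citet{VFJ19} with batch size $\lfloor n^{0.6}\rfloor$ and observe coverage two to three percentage points below the nominal level, even with the Hotelling quantile. They suggest a selection effect, note that their experiment does not isolate it, and ask for a calibration. We show that there is such an effect and that its order is not $1/a$. To our knowledge, the leading term of the coverage error of this rule has not been found before, even for independent normal draws.

The paper contains three results.
\begin{enumerate}[leftmargin=*]
\item The limit laws of the stopping time and of the generalized variance reported at termination (Theorem~\ref{thm:time}). Both are shifted downwards by a number of standard deviations that tends to infinity.
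\item The leading term of the coverage error, with its constant (Theorem~\ref{thm:cover}). It has order $(\log a/a)^{1/2}$ and depends on the chain only through $a$. This gives an explicit calibration (Corollary~\ref{cor:main}). Checking only at geometrically spaced times still leaves a deficit of order $a^{-1/2}$ for some tolerances (Proposition~\ref{prop:sparse}).
\item An expansion for the rule that keeps the batch size fixed during the run (Theorem~\ref{thm:fixed}). Its leading term has the classical order $1/a$, which identifies rebatching as the cause of the deficit. The factor $1+2/(pa)$ removes that term too.
\end{enumerate}
These results concern general geometrically ergodic chains under the conditions of Section~\ref{sec:model}, which the sampler of \citet{CH26a} satisfies (Proposition~\ref{prop:gibbs}). They are asymptotic expansions, not bounds at a given run length.

Section~\ref{sec:model} defines the rule, Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:practice} describes their use, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app} records the strong approximation on which the proofs rely.

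\section{Setting and stopping rule}\label{sec:model}

\subsection{The chain}
Let $\{\Phi_i\}_{i\ge0}$ be a Harris ergodic Markov chain on a standard Borel space, with kernel $P$ and invariant distribution $\pi$. Let $g$ take values in $\R^p$ and put $\bar g_n=n^{-1}\sum_{i=1}^ng(\Phi_i)$. We assume the following throughout.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item\label{A1} The chain is geometrically ergodic, and for all $x$ in some set of positive $\pi$-measure, $P(x,\cdot)$ dominates a fixed non-zero measure.
\item\label{A2} $\Phi_0$ is a fixed point or has law $\pi$, and $\sup_i\E\norm{g(\Phi_i)}^q<\infty$ for every $q>0$.
\item\label{A3} The asymptotic covariance matrix $\Sigma$ of $\sqrt n\,\bar g_n$ is nonsingular.
\end{enumerate}
Then $g$ has moments of all orders under $\pi$, and $\Lambda=\Var_\pi g$ is nonsingular.

\subsection{Batch means and the rule}
At time $n$, the first $a_nb_n$ draws are divided into $a_n=\lfloor n/b_n\rfloor$ consecutive batches of size $b_n$. The estimator $\hS_n$ is $b_n$ times the sample covariance matrix of the batch means, with divisor $a_n-1$. With $\hat\Lambda_n$ the sample covariance matrix of the draws, the effective sample size and the confidence region are
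\[
\mathrm{mESS}_n=n\Big(\frac{\det\hat\Lambda_n}{\det\hS_n}\Big)^{1/p},\qquad
\mathcal C_n=\{\mu:n(\bar g_n-\mu)^\top\hS_n^{-1}(\bar g_n-\mu)\le k_n\}.
\]
Let $k=\chi^2_{p,1-\alpha}$, and let $M=v_p^{2/p}k/\epsilon^2$, where $v_p$ is the volume of the unit ball. This is the threshold of \citet{VFJ19} for relative precision $\epsilon$. Given a set $\cT$ of check times, the stopping time and the coverage probability are
\[
T=\min\{n\in\cT:\mathrm{mESS}_n\ge Mk_n'/k\},\qquad \CP=\Pr(\E_\pi g\in\mathcal C_T).
\]
Taking $k_n'=k_n$ makes the reported region meet the volume target. Conventions for singular matrices and for $T=\infty$ will not matter. All limits are taken as $\epsilon\to0$. If $\Sigma$ and $\Lambda$ were known, one would stop at the \emph{ideal run length}
\[
N=M(\det\Sigma/\det\Lambda)^{1/p}.
\]
We consider three schemes, each with an exponent $t\in(\frac13,1)$.
\begin{itemize}[leftmargin=2.5em]
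\item[(G)] \emph{Growing batches}: $b_n=\lfloor n^t\rfloor$, with a check every $h$ iterations, where $h\asymp M^s$ and $0\le s<(1+t)/2$. A fixed spacing corresponds to $s=0$.
\item[(S)] \emph{Sparse checks}: $b_n=\lfloor n^t\rfloor$, with checks at the times $\lceil\varrho^j\rceil$, where $1<\varrho\le2$.
\item[(F)] \emph{Fixed batches}: $b_n=\lfloor M^t\rfloor$ for all $n$, with a check at the end of each batch.
\end{itemize}
In each scheme checking starts at a time $n_0$ such that $a_{n_0}\ge M^{c_0}$ and $n_0\le(1-c_0)N$, for some fixed $c_0>0$. We put $b=N^t$ under (G) and (S), $b=\lfloor M^t\rfloor$ under (F), and $a=N/b$.

\section{Main results}\label{sec:results}

\subsection{Quantities associated with the rule}
The critical values are deterministic and satisfy, for constants $\gamma$ and $\gamma'$,
\begin{equation}\label{eq:crit}
\frac{k_n}k=1+\gamma\Big(\frac{\log n}{a_n}\Big)^{1/2}+O(a_n^{-1}),\qquad
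\frac{k_n'}k=1+\gamma'\Big(\frac{\log n}{a_n}\Big)^{1/2}+O(a_n^{-1}).
\end{equation}
The usual choices are $k$ and the Hotelling quantile $k_H(a_n)$, where
\[
k_H(j)=\frac{p(j-1)}{j-p}F_{p,j-p,1-\alpha}=k+\frac{\text{const}}j+O(j^{-2}).
\]
Both have $\gamma=\gamma'=0$. Let $f_p$ be the $\chi_p^2$ density, and define
\[
w=kf_p(k),\qquad \vartheta=\frac{1+t}2-\max\{t,1-t,s\}>0,\qquad \gamma_0=\Big(\frac{4\vartheta}{3p}\Big)^{1/2}.
\]
The exponent $\vartheta$ has a simple meaning. The decision to stop is taken within about $N/\sqrt a$ iterations of $N$. Under (G), it takes about $a$ iterations for the batch size to change, about $b$ for the last batch boundaries to move by a whole batch, and $h$ to reach the next check. The rule therefore inspects about $N^\vartheta$ essentially different partitions of almost the same data.

\subsection{Stopping time and coverage}

\begin{theorem}\label{thm:time}
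Under scheme \textup{(G)} with $\frac13<t<1$, each of
\[
\sqrt a\,\Big(\frac TN-1\Big)+(\gamma_0-\gamma')\sqrt{\log N}
\qquad\text{and}\qquad
\sqrt a\,\Big\{\Big(\frac{\det\hS_T}{\det\Sigma}\Big)^{1/p}-1\Big\}+\gamma_0\sqrt{\log N}
\]
converges in distribution to $\Nor(0,4/(3p))$, and their difference tends to zero in probability.
\end{theorem}

At a fixed run length the second statistic needs no shift and has limiting variance $2/p$. Stopping replaces one third of that variance by a diverging negative bias. The bias does not involve $\gamma'$, so adjusting the threshold alone does not remove it.

\begin{theorem}\label{thm:cover}
Under scheme \textup{(G)} with $\frac12\le t<1$,
\[
\CP=1-\alpha-w(\gamma_0-\gamma)\Big(\frac{\log N}a\Big)^{1/2}+o(a^{-1/2}).
\]
\end{theorem}

If $t\ge\frac12$ and $s\le t$, then $\vartheta\log N=\frac12\log a$, and we obtain the following.

\begin{corollary}\label{cor:main}
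Consider scheme \textup{(G)} with $\frac12\le t<1$ and $s\le t$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If each of $k_n$ and $k_n'$ is the $\chi^2$ or the Hotelling quantile, then
\[
\CP=1-\alpha-w\Big(\frac{2\log a}{3pa}\Big)^{1/2}+o(a^{-1/2}).
\]
\item If $k_n=k_n'=k_H(a_n)[1+\{2\log a_n/(3pa_n)\}^{1/2}]$, then $\CP=1-\alpha+o(a^{-1/2})$, and $\sqrt a\,(T/N-1)$ converges in distribution to $\Nor(0,4/(3p))$.
\end{enumerate}
\end{corollary}

The deficit is absent at a fixed run length, but it cannot be avoided merely by checking at, say, 10\% increments.

\begin{proposition}\label{prop:sparse}
Let $b_n=\lfloor n^t\rfloor$ and $\gamma=\gamma'=0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\frac12\le t<1$, then $\Pr(\E_\pi g\in\mathcal C_{\lfloor N\rfloor})=1-\alpha+o(a^{-1/2})$.
\item Under scheme \textup{(S)} with $\frac12<t<1$, let $\epsilon\to0$ along a sequence for which some check time $m$ satisfies $(pa/2)^{1/2}\log(m/N)\to y\in\R$. With $\phi$ the standard normal density,
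\[
\CP\le1-\alpha-w(1-\varrho^{-1})\phi(y)\{2/(pa)\}^{1/2}+o(a^{-1/2}).
\]
\end{enumerate}
\end{proposition}

Keeping the batches fixed does remove the effect.

\begin{theorem}\label{thm:fixed}
Under scheme \textup{(F)} with $\frac12<t<1$, let $k_n=k_H(a_n)(1+\gamma_1/a_n)$ for a constant $\gamma_1$, and let $\gamma'=0$. Then $T/N\to1$ in probability and, for every $\delta>0$,
\[
\CP=1-\alpha-\Big(\frac2p-\gamma_1\Big)\frac wa+O\{N^\delta(a^{-5/4}+b^{-1/2})\}.
\]
In particular, $\CP=1-\alpha+o(1/a)$ if $t>\frac23$ and $\gamma_1=2/p$.
\end{theorem}

\begin{remark}
Replacing $\hat\Lambda_n$ and $\Lambda$ by the identity gives the absolute-precision rule, which for $p=1$ is the fixed-width rule of \citet{JHCN06}. The proofs apply to it unchanged. They also allow the term $n^{-1}$ that is often added to the width. That term changes the logarithm of the threshold by $O(n^{-1/2})$, which is absorbed by the margin $\eta$ in Lemma~\ref{lem:sandwich}.
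\end{remark}

\subsection{Verifying the conditions}

\begin{proposition}\label{prop:gibbs}
Consider the block Gibbs sampler of \citet{CH26a} under the hypotheses of their Theorem~1 or~2. If $g$ consists of the regression coefficients and the logarithms of the two scale parameters, then \ref{A1}--\ref{A3} hold for every starting point.
\end{proposition}

\section{Proofs}\label{sec:proofs}

The rule is affine equivariant, so we take $\E_\pi g=0$ and $\Sigma=I$. Write $S_n=n\bar g_n$, $\ell=\log N$, and
\[
\cI=\{n:N/2\le n\le3N\},\qquad \cW=\{n:|n/N-1|\le\ell a^{-1/2}\}.
\]
On $\cI$ we have $a_n\asymp a$ and $b_n\asymp b$. On $\cW$, both $a_n/a$ and $b_n/b$ are $1+O(\ell a^{-1/2})$, because $t>\frac13$. For $n\ge n_0$, both $a_n$ and $b_n$ exceed a fixed positive power of $N$. Positive constants $c$ and $C$ may change between occurrences, and matrix norms are spectral.

A quantity is \emph{negligible} if it is $O(N^{-q})$ for every $q$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\norm X\le N^\delta Y$ w.o.p.\ for every $\delta>0$. All such statements are uniform in their indices, so they hold simultaneously for polynomially many indices. By the Cauchy--Schwarz inequality they pass to expectations, up to a negligible term, when second moments are polynomially bounded.

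Let $\zeta$ be a standard normal vector, $B$ a symmetric matrix and $Q=\zeta^\top B\zeta-\tr B$. Diagonalizing $B$ gives $\Var Q=2\tr B^2$ and the standard bound \citep[Chapter~2]{BLM13}
\begin{equation}\label{eq:chaos}
\Pr\{Q>(2x\Var Q)^{1/2}+2\norm Bx\}\le e^{-x}\qquad(x>0).
\end{equation}
In particular $Q\prec(\Var Q)^{1/2}$. Also, $Q$ is asymptotically normal if $\Var Q$ converges and $\norm B\to0$.

\subsection{Reduction to independent normal draws}

Fix a small $\kappa\in(0,1-t)$ and put
\[
L=\lceil N^{t+\kappa}\rceil,\qquad \eta=N^\kappa(N^{-1/2}+b^{-1}).
\]
Since $t>\frac13$, we may assume that $\eta\sqrt a\le N^{-c}$. A single strong approximation of the whole run matches $\hS_n$ only to within $b^{-1/2}$, which is not enough. We couple separately on blocks of length $L$, so that the errors of different blocks cancel.

\begin{lemma}\label{lem:coupling}
The chain can be coupled with independent $\Nor_p(0,I)$ vectors $\zeta_i$, having partial sums $W_n$ and batch-means estimator $\tS_n$, so that for $n_0\le n\le3N$,
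\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $S_n-W_n\prec(N/L)^{1/2}$;
\item $\hS_n-\tS_n\prec b_n^{-1/2}$ and $\hat\Lambda_n-\Lambda\prec n^{-1/2}$;
\item $\hS_n-\tS_n\prec N^{(\kappa-1)/2}+b^{-1}$ if $n\in\cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=\lceil\ell^2\rceil$. Geometric ergodicity implies that $\int\norm{P^n(x,\cdot)-\pi}_{\mathrm{TV}}\,\pi(dx)$ decays geometrically \citep{NT82}. Hence $O(N)$ segments of the chain that are at least $u$ steps from each other and from time zero are, up to a negligible total variation distance, independent stationary segments. Moreover, the stationary autocovariances of $g$ decay geometrically, so
\begin{equation}\label{eq:bias}
\E_\pi(S_jS_j^\top)=jI+O(1).
\end{equation}

By Lemma~\ref{lem:KMT}, a stationary segment of length $L$ can be coupled with $L$ independent standard normal vectors so that all partial sums differ by $O_\prec(1)$. Let $\mathcal K$ be the conditional law of these vectors given the last $L-u$ states of the segment. Divide time into blocks of length $L$. Given the chain, draw the $\zeta_i$ of each block from $\mathcal K$, applied to the last $L-u$ states of that block, independently across blocks. By the first paragraph, the $\zeta_i$ can be made exactly independent and standard normal by a change on an event of negligible probability. The first $u$ terms of a block contribute $O_\prec(1)$, by \ref{A2}. Thus all partial sums of $g(\Phi_i)-\zeta_i$ within a block are $O_\prec(1)$.

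Suppose that $U_j$ depends only on the $(\Phi_i,\zeta_i)$ in blocks $j$ and $j+1$, has a polynomially bounded second moment, and satisfies $U_j\prec v$, where $v\ge1$. The $U_j$ with $j\ge2$ in one residue class modulo $3$ are independent up to a negligible total variation distance. Truncation at $N^\delta v$ and Hoeffding's inequality give, for a sum over $O(N/L)$ blocks,
\begin{equation}\label{eq:sum}
\sum_j(U_j-\E U_j)\prec v(N/L)^{1/2}.
\end{equation}
Beyond the first block, moments of sums of the $g(\Phi_i)$ differ negligibly from their stationary values.

(a) Apply \eqref{eq:sum} to the block sums of $g(\Phi_i)-\zeta_i$, with $v=1$.

(b) Let $X_i$ and $\tilde X_i$ be the batch sums of the two sequences. A batch meets at most two blocks, so $X_i-\tilde X_i\prec1$, while $\tilde X_i\prec b_n^{1/2}$. This gives the first bound. For the second, apply the argument for \eqref{eq:sum} to $g$ and $gg^\top$, with blocks of length $u$.

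(c) We have
\[
(a_n-1)b_n\hS_n=\sum_iX_iX_i^\top-a_n^{-1}S_{a_nb_n}S_{a_nb_n}^\top,
\]
and similarly for $\tS_n$. Let $U_j$ be the sum of $X_iX_i^\top-\tilde X_i\tilde X_i^\top$ over the batches that begin in block $j$. Then $U_j\prec(L/b)\sqrt b$, and $\sum_{j\ge2}\E U_j=O(a)$ by \eqref{eq:bias}. Hence $\sum_jU_j\prec(NL/b)^{1/2}+a$. By (a), the centring terms differ by $O_\prec(b/\sqrt L)$, which is smaller. Divide by $(a_n-1)b_n\asymp N$.
\end{proof}

The matrix $(a_n-1)\tS_n$ is Wishart with $a_n-1$ degrees of freedom. By \eqref{eq:chaos},
\begin{equation}\label{eq:wishart}
\norm{\tS_n-I}\le\ell^{3/4}a_n^{-1/2}\quad\text{for all }n_0\le n\le3N,\quad\text{w.o.p.}
\end{equation}
Define
\[
V_n=p^{-1}\log\det\tS_n,\qquad D_n=V_n-\log(n/N)+\log(k_n'/k).
\]
Let $T^-$ be the first $n\in\cT\cap\cI$ with $D_n\le\eta$, and let $T^+$ be the first with $D_n\le-\eta$. If there is no such $n$, use the last element of $\cT\cap\cI$.

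\begin{lemma}\label{lem:sandwich}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item W.o.p., $T^-\le T\le T^+$, $D_T\le\eta$ and $D_{T^+}\le-\eta$. Under \textup{(G)} and \textup{(F)}, all three times lie in $\cW$ w.o.p.
\item For every $n$, $\Pr(T^-\le n<T^+)\le C\ell^{3/2}\eta\sqrt a$. Under \textup{(G)} and \textup{(F)}, $\E(T^+-T^-)\le C\ell^{5/2}N\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The stopping condition is $\hat D_n\le0$, where
\[
\hat D_n=p^{-1}\log\det\hS_n-p^{-1}\log(\det\hat\Lambda_n/\det\Lambda)-\log(n/N)+\log(k_n'/k).
\]
By Lemma~\ref{lem:coupling} and \eqref{eq:wishart}, w.o.p.\ $\hat D_n\ge\log2-o(1)$ for $n_0\le n<N/2$, and $|\hat D_n-D_n|\le\eta$ on $\cT\cap\cI$. On that set, w.o.p., $D_n>\eta$ when $n/N-1\le-\ell/(2\sqrt a)$, and $D_n<-\eta$ when $n/N-1\ge\ell/(2\sqrt a)$. The second range contains a check time in $\cI$. Under (G) and (F) it contains one in $\cW$, because the spacing is $o(N/\sqrt a)$.

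(b) We shift all the $D_n$ at once by inflating the low frequencies of $\zeta$. Let $\Pi$ be the orthogonal projection that averages $\zeta$ over consecutive intervals of length $\lceil b/\ell^3\rceil$. Its rank is $O(a\ell^3)$. The partial sums of $\zeta-\Pi\zeta$ are normal with variance $O(b/\ell^3)$, so w.o.p.\ they are all at most $(b/\ell)^{1/2}$ in norm. Regarding $\tS_n$ as a quadratic function of the sequence, we get $\tS_n(\zeta-\Pi\zeta)=O(1/\ell)$. For $x=5\eta$ it follows that, w.o.p.\ and for all $n\in\cT\cap\cI$,
\[
\tS_n(\zeta+x\Pi\zeta)=(1+x)\tS_n(\zeta)-x\tS_n(\zeta-\Pi\zeta)+(x+x^2)\tS_n(\Pi\zeta)\succeq(1+x/2)\tS_n(\zeta).
\]
Thus $D_n(\zeta+x\Pi\zeta)\ge D_n(\zeta)+2\eta$, and so $T^+(\zeta)\le T^-(\zeta+x\Pi\zeta)$. By Pinsker's inequality, the laws of $\zeta+x\Pi\zeta$ and $\zeta$ are within $Cx(a\ell^3)^{1/2}$ in total variation. Therefore $\Pr(T^-\le n)\le\Pr(T^+\le n)+C\ell^{3/2}\eta\sqrt a$. Summing over $n\in\cW$ gives the last claim.
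\end{proof}

For a positive definite matrix $A$ and $\xi\sim\Nor_p(0,I)$, let $\Psi(A)=\Pr(\xi^\top A^{-1}\xi\le k)$. This function is smooth and invariant under orthogonal conjugation, and $\Psi(xI)=\Pr(\chi_p^2\le xk)$. Hence, for some quadratic form $\Psi_2$,
\begin{equation}\label{eq:Psi}
\Psi(I+H)=1-\alpha+wp^{-1}\tr H+\Psi_2(H)+O(\norm H^3).
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $A_n=(k_n/k)\tS_n$ and
\[
\rho=\min\Big\{1,\ \Big(\frac{T^+-T^-}N\Big)^{1/2}+\max_{n\in\cT,\ T^-\le n\le T^+}\norm{A_n-A_{T^+}}\Big\}.
\]
Then $\CP=\E\Psi(A_{T^+})+O_\prec(\E\rho+\eta+L^{-1/2})$.
\end{lemma}

\begin{proof}
We use the independence argument of \citet{R59}. The $\sigma$-fields $\mathcal G_n=\sigma(\zeta_i-W_n/n:i\le n)$ increase with $n$, the matrix $\tS_n$ is $\mathcal G_n$-measurable, and $W_n$ is independent of $\mathcal G_n$. Both $T^-$ and $T^+$ are stopping times for this filtration. Splitting according to the value of $T^+$ shows that $\xi=W_{T^+}/\sqrt{T^+}$ is standard normal and independent of $(A_{T^+},\rho)$. Thus $Z=\norm{(kA_{T^+})^{-1/2}\xi}$ satisfies $\Pr(Z\le1)=\E\Psi(A_{T^+})$.

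The region $\mathcal C_T$ covers when $\hat Z=\norm{(Tk_T\hS_T)^{-1/2}S_T}\le1$. Since $W_n-W_m\prec|n-m|^{1/2}$ for all pairs $m,n$, Lemmas~\ref{lem:coupling} and~\ref{lem:sandwich}(a) give $\hat Z-Z\prec\rho+\eta+L^{-1/2}$. Finally, $\log\norm\xi$ has a bounded density and is independent of $\xi/\norm\xi$. Hence $\Pr(|Z-1|\le x\mid A_{T^+},\rho)\le Cx$ for all $x>0$. Take $x=N^\delta(\rho+\eta+L^{-1/2})$.
\end{proof}

\subsection{The effect of rebatching}

For $n\in\cI$, let $\Pi_n$ be the orthogonal projection onto the span of the indicators of the $a_n$ batches used at time $n$. Stack the $\zeta_i$ in one vector $\zeta$ and put
\[
B_n=(2pa_n)^{-1/2}\,\Pi_n\otimes I_p,\qquad Q_n=\zeta^\top B_n\zeta-\tr B_n,\qquad \sigma_n=\{2/(pa_n)\}^{1/2}.
\]
Then $Q_n$ is a standardized $\chi^2_{pa_n}$ variable and $\norm{B_n}=O(a^{-1/2})$. Omitting the centring in $\tS_n$ and replacing its divisor by $a_n$ change it by $O_\prec(1/a)$, so
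\begin{equation}\label{eq:linear}
p^{-1}\tr(\tS_n-I)=\sigma_nQ_n+O_\prec(1/a),\qquad V_n=\sigma_nQ_n+O_\prec(1/a).
\end{equation}
On $\cW$ we may replace $\sigma_n$ by $\sigma=\{2/(pa)\}^{1/2}$.

The rest of this subsection concerns scheme (G). Put $d=\max\{a,b,h\}$ and $J=N^\vartheta$, so that $Jd\asymp N/\sqrt a$ and $J\le\sqrt a$. For $m,n\in\cW$ let $x_{mn}=a|b_n-b_m|/b$. Since $b_n-b_m=\{t+o(1)\}(n-m)/a+O(1)$,
\begin{equation}\label{eq:x}
x_{mn}\le C(|n-m|+a)/b,\qquad\text{and}\qquad x_{mn}\ge c|n-m|/d\quad\text{if }|n-m|\ge Cd.
\end{equation}

\begin{lemma}\label{lem:cov}
For $m,n\in\cW$, the covariance $r_{mn}=\Cov(Q_m,Q_n)$ satisfies
\[
1-r_{mn}\le C(x_{mn}+\ell a^{-1/2}),\qquad |r_{mn}-\tfrac23|\le C(x_{mn}^{-1}+\ell a^{-1/2}).
\]
Moreover, $A_m-A_n\prec a^{-1/2}(x_{mn}+a^{-1/2})^{1/2}$.
\end{lemma}

\begin{proof}
With $E$ and $F$ ranging over the batches at times $m$ and $n$,
\[
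r_{mn}=\frac{\tr(\Pi_m\Pi_n)}{(a_ma_n)^{1/2}}=\frac1{(a_ma_n)^{1/2}}\sum_{E,F}\frac{|E\cap F|^2}{b_mb_n}.
\]
Let $m\le n$ and $u=1-b_m/b_n=O(\ell a^{-1/2})$. In units of $b_n$, the batches $F$ are the unit intervals of $[0,a_n)$. The batches $E$ have length $1-u$ and left endpoints $i-iu$, $0\le i<a_m$, and all but $O(1)$ of them lie in $[0,a_n)$. If $y$ is the fractional part of $-iu$, the $i$th of them overlaps two consecutive unit intervals in lengths $1-y+O(u)$ and $y+O(u)$. Let $\psi$ be the function of period one that equals $y^2+(1-y)^2$ on $[0,1]$. It is even and Lipschitz, so
\[
r_{mn}=\frac1{a_m}\sum_{i<a_m}\psi(iu)+O(\ell a^{-1/2})=\int_0^1\psi(a_muv)\,dv+O(\ell a^{-1/2}).
\]
Both bounds follow, because $a_mu\asymp x_{mn}$, $\psi(0)=1$ and $\int_0^1\psi=\frac23$.

For a unit vector $v$, apply the first bound, \eqref{eq:linear} and \eqref{eq:chaos} to the scalar sequence $v^\top\zeta_i$. This gives $v^\top(\tS_m-\tS_n)v\prec a^{-1/2}(x_{mn}+a^{-1/2})^{1/2}$. Polarization and $k_m-k_n\prec1/a$ give the last claim.
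\end{proof}

The fraction $\frac23$ is the familiar variance ratio of overlapping to ordinary batch means \citep{MS84}. Here it is the part of $Q_n$ that all partitions share. To isolate that part, fix $\asymp J^{1/2}$ points of $\cW$ at mutual distances at least $J^{1/2}d$. Let $\bar Q$ be the average of $Q_n$ over these points, and put $R_n=Q_n-\bar Q$. Any $n\in\cW$ is at distance less than $J^{1/2}d/2$ from at most one of the points. By \eqref{eq:x} and Lemma~\ref{lem:cov}, both $\Cov(Q_n,\bar Q)$ and $\Var\bar Q$ equal $\frac23+O(J^{-1/2})$. Consequently
\begin{equation}\label{eq:R}
\bar Q\xrightarrow{d}\Nor(0,\tfrac23),\qquad \Cov(R_m,R_n)=r_{mn}-\tfrac23+O(J^{-1/2}).
\end{equation}
The matrices of the quadratic forms $\bar Q$ and $R_n$ have norm $O(a^{-1/2})$.

\begin{lemma}\label{lem:extreme}
Let $z=(\frac23\log J)^{1/2}$ and $\omega=\ell^{-1/4}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
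\item $\Pr(\min_{n\in\cT\cap\cW}R_n<-z-\omega)=O(\ell^{-2})$.
\item Let $G\subseteq\cW$ consist of $K\ge J^{1/3}$ points at mutual distances at least $\Delta d$, where $\ell^6\le\Delta\le J^{1/2}$. With $z_K=(\frac23\log K)^{1/2}$,
\[
\Pr\Big(\min_{n\in G}R_n>-z_K+\omega\Big)=O(\ell^2/\Delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There is a set of $O(J\ell^5)$ points of $\cW$ such that every $n\in\cT\cap\cW$ has $x_{mn}\le\ell^{-4}$ for some $m$ in the set. If $d=h$, take all the check times. If $d=a$, take one point for each of the $O(J\ell)$ values of $b_n$. If $d=b$, then $ab_n/b$ ranges over an interval of length $O(J\ell)$, which we divide into pieces of length $\ell^{-4}$.

By \eqref{eq:R}, $\Var R_m=\frac13+O(J^{-1/2})$. Apply \eqref{eq:chaos} with $x=\log J+7\log\ell$. With probability $1-O(\ell^{-2})$, all points of the set satisfy $R_m\ge-z-O(\ell^{-1/2}\log\ell)$. If $x_{mn}\le\ell^{-4}$, then $\Var(R_m-R_n)=O(\ell^{-4})$, and \eqref{eq:chaos} with $x=\ell^2$ gives $|R_m-R_n|=O(1/\ell)$ w.o.p.

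(b) We use Gaussian interpolation with a smoothed maximum, as in \citet{NPV14}, \citet{CCK15} and \citet{K19}. Write the variables $-R_n$, $n\in G$, as $X_i=\zeta^\top H_i\zeta-\tr H_i$, and put $\Gamma_{ij}=2\zeta^\top H_iH_j\zeta$. Then $\E\Gamma_{ij}=\Cov(X_i,X_j)$ and $\Var\Gamma_{ij}\le8\norm{H_i}^2\tr H_j^2=O(1/a)$. Since $\Delta\le a^{1/4}$, Lemma~\ref{lem:cov}, \eqref{eq:R} and \eqref{eq:chaos} give
\[
\E\max_{i,j}|\Gamma_{ij}-\delta_{ij}/3|=O(1/\Delta).
\]
Integration by parts in $\zeta$ gives $\E\{X_if(X)\}=\sum_j\E\{\Gamma_{ij}\partial_jf(X)\}$ for smooth $f$ with bounded gradient. Let $Y\sim\Nor_K(0,I/3)$ be independent of $\zeta$, and put $X^v=\sqrt v\,X+\sqrt{1-v}\,Y$. For smooth $F$ with bounded first and second derivatives,
\begin{equation}\label{eq:interp}
\frac d{dv}\E F(X^v)=\frac12\sum_{i,j}\E\{(\Gamma_{ij}-\delta_{ij}/3)\,\partial_{ij}F(X^v)\}.
\end{equation}

Let $\beta=\ell^{3/2}$ and $F_0(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$. For large $N$ we have $0\le F_0(x)-\max_ix_i\le\omega/3$. Also $\sum_i|\partial_iF_0|=1$ and $\sum_{i,j}|\partial_{ij}F_0|\le2\beta$. Take a smooth non-increasing function $\chi$ that equals one below $z_K-2\omega/3$ and zero above $z_K-\omega/3$, with $\chi'=O(\omega^{-1})$ and $\chi''=O(\omega^{-2})$. Then $F=\chi\circ F_0$ has $\sum_{i,j}|\partial_{ij}F|=O(\ell^2)$, and integrating \eqref{eq:interp} gives
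\[
\Pr(\max_iX_i<z_K-\omega)\le\E F(X)\le\Pr(\max_iY_i\le z_K-\omega/3)+O(\ell^2/\Delta).
\]
The normal tail estimate gives $K\Pr(Y_1>z_K-\omega/3)\ge c\ell^{-1/2}\exp(c\ell^{1/4})$. The $Y_i$ are independent, so the last probability in the display is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

Put $y_n=\sigma^{-1}\{\log(n/N)-\gamma'(\ell/a)^{1/2}\}$. This quantity increases with $n$, from below $-c\ell$ to above $c\ell$ on $\cW$. By \eqref{eq:crit} and \eqref{eq:linear},
\begin{equation}\label{eq:D}
D_n/\sigma=Q_n-y_n+O_\prec(a^{-1/2})\qquad(n\in\cW),
\end{equation}
and $\eta/\sigma=o(\omega)$.

Divide $\cW$ into $O(\ell^2)$ cells of length $\asymp N/(\ell\sqrt a)$. On each cell $y_n$ varies by $O(1/\ell)$, and each contains $K\asymp J/\ell^7$ check times at mutual distances at least $\ell^6d$. For this $K$ we have $z_K=z-o(\omega)$. Lemma~\ref{lem:extreme} with $\Delta=\ell^6$ and a union bound give an event $\Omega$, of probability $1-O(\ell^{-2})$, on which
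\begin{itemize}[leftmargin=*]
\item $R_n\ge-z-\omega$ at every check time in $\cW$;
\item every cell contains a check time with $R_n\le-z+2\omega$;
\item $|\bar Q|\le\ell^{3/4}$, the remainder in \eqref{eq:D} is at most $\omega$, and the conclusions of Lemma~\ref{lem:sandwich}(a) hold.
\end{itemize}
On $\Omega$ there is a cell throughout which $4\omega\le y_n-(\bar Q-z)\le5\omega$. Some check time in that cell has $D_n/\sigma\le-\omega<-\eta/\sigma$. Hence $y_{T^+}\le\bar Q-z+5\omega$. For $\tau\in\{T,T^+\}$ we have $D_\tau\le\eta$ and $\tau\le T^+$, so on $\Omega$
\begin{equation}\label{eq:key}
\bar Q-z-\omega\le Q_\tau\le y_\tau+2\omega\le\bar Q-z+7\omega.
\end{equation}
Now $\sqrt a\log(T/N)=(2/p)^{1/2}y_T+\gamma'\sqrt\ell$. By Lemma~\ref{lem:coupling}(c) and \eqref{eq:linear}, $\sqrt a\,p^{-1}\log\det\hS_T=(2/p)^{1/2}Q_T+o(1)$ w.o.p. Both logarithms are $O_\prec(a^{-1/2})$, so they may be linearized. Since $(2/p)^{1/2}z=\gamma_0\sqrt\ell$, the theorem follows from \eqref{eq:key} and \eqref{eq:R}. \qed

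\subsection{Proof of Theorem~\ref{thm:cover}}

\emph{Step 1: the main term.} By \eqref{eq:chaos}, $\E\max_{n\in\cI}Q_n^2=O(\ell)$. Use \eqref{eq:key} on $\Omega$ and the Cauchy--Schwarz inequality on its complement. This gives $\E|Q_{T^+}-\bar Q+z|=O(\omega)$, and so $\E Q_{T^+}=-z+O(\omega)$. By \eqref{eq:crit}, \eqref{eq:Psi} and \eqref{eq:linear},
\begin{align*}
\E\Psi(A_{T^+})&=1-\alpha+w\{\sigma\E Q_{T^+}+\gamma(\ell/a)^{1/2}\}+O_\prec(1/a)\\
&=1-\alpha-w(\gamma_0-\gamma)(\ell/a)^{1/2}+O(\omega a^{-1/2}).
\end{align*}
For $t\ge\frac12$, both $\eta$ and $L^{-1/2}$ are $O(N^{-c}a^{-1/2})$. By Lemma~\ref{lem:transfer}, it remains to prove the same for $\E\rho$ when $\kappa$ is small.

\emph{Step 2: the case $t>\frac12$.} Lemma~\ref{lem:cov}, \eqref{eq:x}, Lemma~\ref{lem:sandwich}(b) and Jensen's inequality give
\[
\E\rho\prec\eta^{1/2}+a^{-1/2}\Big(\frac{N\eta+a}b+a^{-1/2}\Big)^{1/2}\le2a^{-1/2}\Big(a\eta+\frac ab+a^{-1/2}\Big)^{1/2}.
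\]
If $\kappa<t-\frac12$, each term in the last bracket is $O(N^{-c})$.

\emph{Step 3: the case $t=\frac12$.} Here $a=b=\sqrt N$ and $\eta=2N^{\kappa-1/2}$, and the bound of Step~2 just fails. We show that $p_N=\Pr(T^-\ne T^+)$ is polynomially small. The exponents $c$ in this step do not depend on $\kappa$.

The interval on which $-z/4-1\le y_n\le-z/4$ has length $\asymp Jd$. It contains $K\asymp J^{1/2}$ check times at mutual distances at least $J^{1/2}d$. By Lemma~\ref{lem:extreme}(b), with probability $1-O(N^{-c})$ one of them has $R_n\le-0.7z$. By \eqref{eq:chaos}, $\Pr(\bar Q>z/4)=O(N^{-c})$. Hence \eqref{eq:D} shows that $y_{T^+}\le-z/4$ with probability $1-O(N^{-c})$. If $T^-\ne T^+$, then $|D_{T^-}|\le\eta$. Therefore
\begin{equation}\label{eq:tie}
p_N\le O(N^{-c})+\Pr(|D_n|\le\eta\text{ for some }n\in\cW\text{ with }y_n\le-z/4).
\end{equation}

The window $\cW$ splits into $O(\ell N^{1/4})$ intervals, each of length $O(\sqrt N)$, on which $a_n$ and $b_n$ are constant. On each of them $V_n$ is a single random variable and $D_n-V_n$ varies by $O(N^{-1/2})$. The event in \eqref{eq:tie} thus requires one of these variables $V_n/\sigma$ to fall in a fixed interval of length $O(\eta\sqrt a)$ to the left of $-z/5-1$.

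A Wishart determinant is a product of independent $\chi^2$ variables, so $V_n/\sigma$ has a log-concave density $f$. It is asymptotically standard normal, so $f\ge\frac14$ somewhere in $[-1,1]$. For $y\le-z/5-1$, unimodality, \eqref{eq:linear} and \eqref{eq:chaos} give
\[
\min\{f(y),\tfrac14\}\le\int_y^{y+1}f\le\Pr(V_n/\sigma\le-z/5)=O(N^{-c}).
\]
It follows that $p_N=O(N^{-c}+\ell N^{1/4}\eta\sqrt a\,N^{-c})=O(\ell N^{\kappa-c})$. Finally, $A_m-A_n\prec a^{-1/2}$ on $\cW$, so the Cauchy--Schwarz inequality and Lemma~\ref{lem:sandwich}(b) give
\[
\E\rho\prec(\eta p_N)^{1/2}+a^{-1/2}p_N\prec a^{-1/2}N^{\kappa-c/2}.
\]
Choose $\kappa<c/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

(a) The proof of Lemma~\ref{lem:transfer} applies with $T^-=T=T^+=\lfloor N\rfloor$ and $\rho=0$. Since $\E\tS_n=I$, \eqref{eq:Psi} gives $\E\Psi(A_{\lfloor N\rfloor})=1-\alpha+O_\prec(1/a)$.

(b) Let $m'$ be the check time after $m$. The proof of Lemma~\ref{lem:sandwich}(a) shows that $T^\pm\in\{m,m'\}$ w.o.p. By part (b) of that lemma, $\E\rho\le\Pr(T^-\ne T^+)\prec N^\kappa b^{-1/2}$. This is $O(N^{-c}a^{-1/2})$ when $\kappa<t-\frac12$. Lemma~\ref{lem:transfer}, \eqref{eq:Psi}, \eqref{eq:linear} and $\E Q_{m'}=0$ then give
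\[
\CP=1-\alpha+w\,\E\big[(\sigma_mQ_m-\sigma_{m'}Q_{m'})\mathbf 1\{T^+=m\}\big]+o(a^{-1/2}).
\]
The indicator differs from $\mathbf 1\{Q_m\le y\}$ with probability tending to zero. Along any subsequence on which $r=\Cov(Q_m,Q_{m'})$ converges, the pair $(Q_m,Q_{m'})$ is asymptotically normal and bounded in $L^2$. The expectation is therefore $-\sigma\{(1-r\sigma_{m'}/\sigma_m)\phi(y)+o(1)\}$. For each batch $E$ at time $m$, the batches $F$ at time $m'$ satisfy $\sum_F|E\cap F|^2\le b_m^2$. Hence
\[
\frac{r\sigma_{m'}}{\sigma_m}=\frac{\tr(\Pi_m\Pi_{m'})}{a_{m'}}\le\frac{a_mb_m}{a_{m'}b_{m'}}\to\frac1\varrho,
\]
which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Lemma~\ref{lem:sandwich}(a) gives $T/N\to1$ in probability. The difference $T^+-T^-$ is either zero or at least $b$, and $A_m-A_n\prec a^{-1/2}=(b/N)^{1/2}$ on $\cW$. Hence $\rho\prec(T^+-T^-)/\sqrt{Nb}$, and Lemma~\ref{lem:sandwich}(b) gives $\E\rho\prec\eta\sqrt a$. By Lemma~\ref{lem:transfer},
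\begin{equation}\label{eq:Ftransfer}
\CP=\E\Psi(A_{T^+})+O_\prec(N^\kappa b^{-1/2}).
\end{equation}

What remains is a calculation for independent normal batch means, of the kind made by \citet{W77,W86}. Helmert's transformation gives independent $\Nor_p(0,I)$ vectors $Z_i$ such that, for all $j$,
\[
\tS_{(j+1)b}=I+U_j/j,\qquad U_j=\sum_{i\le j}(Z_iZ_i^\top-I).
\]
Then $u_j=p^{-1}\tr U_j$ is a centred random walk with step variance $2/p$, and $\nu=T^+/b-1$ is a bounded stopping time for the $Z_i$. Put $j_0=\lfloor a\rfloor$. For $|j-j_0|\le2\ell\sqrt a$ we have $U_j\prec a^{1/2}$ and $U_j-U_{j_0}\prec a^{1/4}$, so
\[
aD_{(j+1)b}=u_{j_0}-(j-j_0)+O_\prec(a^{1/4}).
\]
W.o.p., $\nu$ and $\nu-1$ lie in this range, and the left side is at most $-a\eta$ at $j=\nu$ and exceeds $-a\eta$ at $j=\nu-1$. Thus $\nu-j_0=u_{j_0}+O_\prec(a^{1/4}+a\eta)$, and
\begin{equation}\label{eq:wald}
\frac{u_\nu}\nu=\frac{u_\nu}{j_0}-\frac{u_\nu(\nu-j_0)}{\nu j_0}=\frac{u_\nu}{j_0}-\frac{u_{j_0}^2}{a^2}+O_\prec(a^{-5/4}+\eta).
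\end{equation}

Let $A^*=k^{-1}k_H(j_0+1)\tS_{(j_0+1)b}$. By the definition of the Hotelling quantile, $\E\Psi(A^*)=1-\alpha$. We have $A^*-I\prec a^{-1/2}$ and $A_{T^+}-A^*\prec a^{-3/4}$, and also $k_H(\nu+1)-k_H(j_0+1)\prec a^{-3/2}$. Subtracting the two expansions \eqref{eq:Psi} gives
\[
\Psi(A_{T^+})-\Psi(A^*)=w\Big(\frac{u_\nu}\nu-\frac{u_{j_0}}{j_0}+\frac{\gamma_1}a\Big)+O_\prec(a^{-5/4}).
\]
Take expectations, using \eqref{eq:wald}, $\E u_\nu=\E u_{j_0}=0$ and $\E u_{j_0}^2=2j_0/p$. Since $\kappa$ is arbitrarily small, the result follows from \eqref{eq:Ftransfer}. \qed

\subsection{Proof of Proposition~\ref{prop:gibbs}}

\citet{CH26a} prove geometric ergodicity. The transition density is a product of full conditional densities, so it is positive and continuous in the current state. Its infimum over a compact set of current states is therefore positive. This gives \ref{A1}.

Their drift condition implies that their drift function has bounded expectation along the chain. That function dominates a multiple of a positive power of the norm of the coefficients, random effects and weights, also after the rescaling used for their Theorem~2. Each precision is drawn from a gamma law with fixed shape, whose rate lies between a positive constant and a polynomial in that norm. The log-precisions thus have bounded moments of every order. The regression coefficients are drawn from a normal law with uniformly bounded mean and covariance (their Lemma~4 and the proof of their Theorem~1). This gives \ref{A2}.

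Suppose that $v^\top\Sigma v=0$. By geometric mixing and the moment bounds, $f=\sum_{i\ge0}P^i(v^\top g-v^\top\E_\pi g)$ converges in $L^2(\pi)$, and $v^\top\Sigma v=\E_\pi\{f(\Phi_1)-Pf(\Phi_0)\}^2$. The stationary law of $(\Phi_0,\Phi_1)$ is equivalent to $\pi\otimes\pi$, so $f$ is almost surely constant. Then so is $v^\top g$. Since $g$ has a posterior density, $v=0$, which gives \ref{A3}. \qed

\section{Practical implications}\label{sec:practice}

The Hotelling quantile accounts for the variability of $\hS_n$ at a given time, but not for the choice of that time. Selecting among partitions has an effect of larger order than the one this quantile corrects. For $p=7$, $\alpha=0.05$ and $a=52$, the values in the coverage study of \citet{CH26a}, we have $w=0.245$, and the leading deficit in Corollary~\ref{cor:main}(i) is $0.021$. With the same number of batches, the classical term $2w/(pa)$ of Theorem~\ref{thm:fixed} is $0.0013$.

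The first figure is of the size they observe, but the agreement should not be given much weight. Their simulation error is comparable with the deficit, and their rule makes only a few checks near the stopping time. Moreover, the remainder obtained in Theorem~\ref{thm:cover}, $O\{a^{-1/2}(\log N)^{-1/4}\}$, is smaller than the main term only by a logarithmic factor.

For the last reason, Theorem~\ref{thm:fixed} is the better basis for a procedure. The threshold $M$ is known before the run, so the batch size can be fixed in advance. One then checks at the end of each batch and uses
\[
k_n=k_n'=k_H(a_n)\{1+2/(pa_n)\}
\]
both to stop and to report. The region meets the volume target, the run length is asymptotically ideal, and the batch means never have to be recomputed. With $t=5/7$ the coverage error is $O(N^{-5/14+\delta})$ for every $\delta>0$. For the usual rule with fixed spacing and any $t\in[\frac12,1)$, it is at least of order $N^{-1/4}(\log N)^{1/2}$.

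\section{Discussion}\label{sec:disc}

Under the usual effective-sample-size rule, the batch-means estimator does not evolve like the sample variance of a growing sample. Two thirds of its variance is shared by all nearby partitions, and the remaining third is redrawn whenever the batch boundaries move by about one batch. The rule stops at an extreme of the second component. This determines the coverage error for every chain satisfying \ref{A1}--\ref{A3}, so better mixing does not remove the effect.

Some cases are not settled. For $\frac13<t<\frac12$, Theorem~\ref{thm:time} gives the bias of $\hS_T$, but the transfer in Lemma~\ref{lem:transfer} is not accurate enough over that range to give the coverage. For $t\le\frac13$, the ordinary bias of batch means, of order $1/b$, enters as well. We have not treated data-dependent batch sizes or other covariance estimators, and we have not tried to minimize the moment assumptions. Sharper values at moderate run lengths would require the next term in the expansion of the extreme in Lemma~\ref{lem:extreme}.

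\appendix
\section{An auxiliary result}\label{app}

We use Theorem~2 of \citet{BS20}, whose proof follows an idea of \citet{MR15}. It concerns an $\R^p$-valued process $S(u)$, started at zero, that is built from independent and identically distributed cycles. Suppose that the increment over a cycle has mean zero, and that the length of a cycle and the largest displacement within it have finite moments of order $q>2$. Let $\Sigma$ be the covariance matrix of the increment divided by the mean length. Then $S$ can be defined together with a standard Brownian motion $W$ so that
\begin{equation}\label{eq:BS}
\Pr\Big\{\sup_{u\le L}\norm{S(u)-\Sigma^{1/2}W(u)}\ge x\Big\}\le CLx^{-q}\qquad(L\ge1,\ x>0).
\end{equation}

\begin{lemma}\label{lem:KMT}
Let $\E_\pi g=0$, $\Sigma=I$ and $L\le N$. The stationary chain can be coupled with independent $\Nor_p(0,I)$ vectors, having partial sums $W_n$, so that $\max_{n\le L}\norm{S_n-W_n}\prec1$.
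\end{lemma}

\begin{proof}
By \ref{A1}, the split chain has independent and identically distributed tours whose length $\tau$ has an exponential moment, and the regenerative expression for the asymptotic covariance equals $\Sigma$ \citep{HJPR02}. Summing over one tour, we have $(\sum\norm g)^q\le\tau^{2q}+\sum\norm g^{2q}$. The last sum has expectation $\E\tau\,\E_\pi\norm g^{2q}<\infty$. Thus \eqref{eq:BS} applies, for every $q$, from the first regeneration onwards.

Under stationarity the first regeneration time also has an exponential moment. Before that time we use independent normal vectors, and both partial sums are $O_\prec(1)$. For each fixed $q$ we obtain a coupling whose error exceeds $2N^{1/\sqrt q}$ with probability at most $N^{2-\sqrt q}$, for all large $N$. The coupling may depend on $N$, so we let $q=q(N)$ tend to infinity slowly enough.
\end{proof}

\end{document}
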